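# Two view learning: One Stage or Two?

Claude

*Autonomous unpublished manuscript*

## Abstract

Two views of the same data can be exploited in two stages, by extracting features without labels and then training a classifier, or in a single optimisation such as SVM-2K. This paper asks how much a single optimisation can gain. We show that for every distribution of the views and every sample size $\ell$ there is one kernel, found without labels, with which an SVM comes within a factor $O(\log\ell)$ of the minimax error of arbitrary learners, up to an additive $O(\log\ell/\ell)$. The minimax error is taken over the tasks that each view nearly determines. The kernel measures disagreement in the 1-norm of SVM-2K, in place of the 2-norm of kernel Canonical Correlation Analysis (KCCA). KCCA has no such guarantee, and no kernel can bring the factor below order $\log\ell/\log\log\ell$.

## 1 Introduction

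The success of a kernel method depends on its kernel, and unlabelled data are a cheap source of information about which kernel to use. This is especially so when each object comes in two views, either of which nearly determines its label [2]. A good classifier must then give the same answer on both views, and this can be checked without labels.

The classical approach extracts shared features by KCCA and passes them to a support vector machine (SVM). Farquhar, Hardoon, Meng, Shawe-Taylor and Szedmak [6] objected that features chosen without labels need not suit the task, and merged the two stages into SVM-2K. In passing they made a second change, replacing the 2-norm of the disagreement by a 1-norm.

Later theory has mostly concerned the 2-norm. Canonical variates are good features for regression [10], and joint training with squared disagreement is equivalent to using a single label-free kernel [17]. Spectral features are minimax among linear representations for squared approximation error [9], and their classification error is bounded under an expansion assumption [7]. There are also information theoretic guarantees for joint training [18], and guarantees for contrastive features under assumptions on the clusters [15]. None of these compares a two stage method with the best possible learner for the given distribution. The closest result of that type known to us is for online prediction on graphs, where nearest neighbour prediction on a random spanning tree is nearly optimal when labellings are measured by their resistance-weighted cut size [4].

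This paper therefore asks what is lost by fixing the kernel before seeing any label. The answer is a logarithmic factor in the error, for every distribution of the views, provided that the first stage uses the 1-norm. With KCCA the loss can be almost the whole range of possible errors. In this worst case sense the change of norm matters more than the merging of the stages. As a by-product we replace the inverse square of the conductance in the bound of [7] by its first power.

Section 2 gives the algorithm, and Section 3 compares it with other learners. Section 4 contains the proofs.

## 2 The AK + SVM Algorithm

The views $(a,b)$ of an object are drawn from a distribution $P$ on $X_A\times X_B$. The sets $X_A$ and $X_B$ are finite and disjoint, every point has positive marginal probability, and $V=X_A\cup X_B$. None of our general bounds depends on the size of $V$. We treat unlabelled pairs as unlimited, so $P$ is known. Throughout, $a,a_1,\dots,a_\ell$ are independent draws of the first view.

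A *clustering* is a function $c$ on $V$, whose level sets we call cells. Its *disagreement* and its *missing mass* are

$$D(c)=\Pr\big(c(a)\ne c(b)\big),\qquad U(c)=\Pr\big(c(a)\notin\{c(a_1),\dots,c(a_\ell)\}\big).$$

If $D(c)$ is small and $U(c)$ is large, the views share distinctions that $\ell$ labels cannot resolve.

**Definition 1.** *A* price *is a concave nondecreasing function $\psi:[0,1]\to[0,\infty)$ such that $U(c)\le\psi(D(c))$ for every clustering $c$.*

By Jensen's inequality the least price is

$$\psi_\ell(\alpha)=\max\{\mathbb E\,U(c):\ c\text{ is a random clustering with }\mathbb E\,D(c)\le\alpha\}.$$

Let $\mathcal H=\{\pm1\}^V$, so that each $h\in\mathcal H$ is a pair of classifiers, one for each view. A distribution $\mu$ on $\mathcal H$ gives a feature map $\phi(u)=(\mu(h)h(u))_{h\in\mathcal H}$, a distance and a Laplacian kernel:

$$d_\mu(u,v)=\tfrac12\|\phi(u)-\phi(v)\|_1=\mu\{h:h(u)\ne h(v)\},\qquad \kappa_\mu(u,v)=e^{-\ell\,d_\mu(u,v)}.$$

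Fix a price $\psi$ and put $\Gamma=64\ln(e\ell)$. The first stage is the convex optimisation

$$\min_\mu\ J(\mu)=\Gamma\sum_{h}\mu(h)\,\psi(D(h))+\frac1\ell\,\mathbb E\ln\sum_{i=1}^{\ell}\kappa_\mu(a,a_i).\tag{1}$$

For any minimiser $\hat\mu$ we call $\kappa=\kappa_{\hat\mu}$ the *agreement kernel* (AK).

When $\psi$ is affine, the first term is a constant plus a multiple of $\mathbb E\|\phi(a)-\phi(b)\|_1$. This is the SVM-2K penalty with $\epsilon=0$, summed over the features. Problem (1) is then a 1-norm form of the contrastive objective of [14, 19]. Two-valued features lose no generality here, since thresholding a $[-1,1]$-valued feature at a uniformly random level preserves 1-norm distances on average. The same is not true of squared distances.

The second stage receives $\ell$ labelled examples $(a_i,b_i,y_i)$ and predicts a label $y$ maximising $\sum_{i:y_i=y}\kappa(a,a_i)$. For binary labels it predicts $+1$ exactly when

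$$f(a)=\sum_{i=1}^{\ell}y_i\,\kappa(a,a_i)>0.$$

This Parzen window rule is the soft margin SVM without threshold for any regularisation constant $C\le1/\ell$. Indeed, as $0<\kappa\le1$, every partial derivative of the dual objective is nonnegative on $[0,C]^\ell$, so it is optimal to set all dual variables to $C$.

## 3 Comparative results

A *task* is a distribution of $(a,b,y)$ with marginal $P$ and finitely many labels. Its *insufficiency* is

$$\min_h\ \Pr(h(a)\ne y)+\Pr(h(b)\ne y),$$

where $h$ ranges over all labellings of $V$. Small insufficiency expresses the usual assumption that each view carries the information needed.

Let $M_\ell(\alpha)$ be the minimax expected error, from $\ell$ labelled examples, over binary tasks of insufficiency at most $\alpha$. The competing learners know $P$ and $\alpha$, see both views in training and in testing, and are otherwise unrestricted. They include SVM-2K with any kernels and any number of unlabelled pairs.

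**Theorem 1.** *Fix any $P$ and $\ell\ge1$, and use the price $\psi_\ell$. For every $\alpha\in[0,1]$ and every task of insufficiency at most $\alpha$, with any number of classes, the expected error of AK + SVM is at most*

$$1600\,\ln(e\ell)\Big(M_\ell(\alpha)+\frac1\ell\Big).$$

The kernel depends only on $P$ and $\ell$, so one kernel serves all tasks and all $\alpha$.

For comparison, consider KCCA in its ideal form, where $P$ is known and the kernels can represent every function of a view.

**Theorem 2.** *For every $k$ and $\ell$ there are a distribution $P$ and a binary task on which every classifier based on the first $k$ canonical variates of the views has error $1/2$, while AK + SVM with price $\psi_\ell$ has expected error $O(\ln(e\ell)/\ell)$.*

A method has *dimension* $k$ if it first chooses a map $\Phi:X_A\times X_B\to\mathbb R^k$ without seeing labels, and then predicts $+1$ exactly when $\langle w,\Phi(a,b)\rangle>0$. The map may depend on $P$, the training inputs and random choices, and $w$ may be chosen in any way. An SVM with any label-free kernel has dimension $\ell+1$.

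**Theorem 3.** *For all large $\ell$ and all $\ell<k\le2^{\sqrt\ell}$ there are $P$ and $\alpha\le1/\ell$ such that every method of dimension $k$ has expected error at least $1/4$ on some binary task of insufficiency at most $\alpha$, whereas*

$$\psi_\ell(\alpha)=O\Big(\frac1{\ln\ell}\Big),\qquad M_\ell(\alpha)=O\Big(\frac{\ln\ln\ell}{\ln\ell}\Big).$$

All implied constants are absolute. Table 1 summarises the two examples.

| | Torus (Theorem 2) | Cube (Theorem 3) |
|---|---|---|
| KCCA + SVM | $\ge1/2$ | $\ge1/4$ |
| AK + SVM | $O(\ln\ell/\ell)$ | $\ge1/4$ |
| Best learner | $O(\ln\ell/\ell)$ | $O(\ln\ln\ell/\ln\ell)$ |

Table 1: Proved worst case errors over binary tasks of insufficiency at most $\alpha$, for the distributions and values of $\alpha$ in Section 4.4.

It may seem surprising that one kernel can suit so many tasks. The reason is that if no kernel did, the tasks responsible could be combined into a clustering with small disagreement and large missing mass. Such a clustering defeats every learner.

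## 4 Background theory

The proof of Theorem 1 is self-contained. For Theorem 3 we use three standard facts.

- For $w_1,\dots,w_n\in\mathbb R^k$ with $n\ge k$, there are at most $(en/k)^k$ sets of the form $\{j:\langle w_j,v\rangle>0\}$ (Sauer's lemma).
- Minimising training error over $N\ge2$ fixed classifiers gives expected error within $O(\sqrt{\ln N/\ell})$ of the best of them.
- Let $a$ be uniform on $\{\pm1\}^n$, and let $a'$ be $a$ with a random coordinate flipped. A set $T$ of probability $p$ has $\Pr(a\in T,\,a'\notin T)\ge\frac pn\log_2\frac1p$ (the edge isoperimetric inequality, see [13]).

We also need the following bound on Fourier coefficients.

**Theorem 4.** [11, Theorem 1.3] *There is an absolute constant $K$ such that for every $f:\{\pm1\}^n\to\{0,1\}$ and every integer $t\ge1$,*

$$\sum_{|S|\le t}\hat f(S)^2\ln\frac1{\hat f(S)^2}\le K\sum_{|S|\le t}|S|\ln(|S|+1)\hat f(S)^2+K\sum_S|S|\hat f(S)^2.$$

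### 4.1 Analysing AK + SVM

The analysis rests on the following bound, which is proved in Section 4.2.

**Lemma 1.** *For every price $\psi$ and every distribution $\mu$ on $\mathcal H$,*

$$\mathbb E\min_{i\le\ell}d_\mu(a,a_i)\le\Gamma\sum_h\mu(h)\psi(D(h)).$$

We use the optimality of $\hat\mu$ to turn this statement about distances into one about every individual $h$. Räcke [16] used a similar duality between distances and cuts.

Write $d_i=d_{\hat\mu}(a,a_i)$ and $W_i=e^{-\ell d_i}/\sum_je^{-\ell d_j}$. Since $\ell(d_i-\min_jd_j)\le\ln(1/W_i)$, and the entropy of $W$ is at most $\ln\ell$,

$$\sum_iW_id_i\le\min_id_i+\frac{\ln\ell}{\ell}.$$

The derivative of $J$ at $\hat\mu$ towards the point mass at $h$ is nonnegative. That is,

$$\mathbb E\sum_iW_i\mathbf 1[h(a)\ne h(a_i)]-\Gamma\psi(D(h))\le\mathbb E\sum_iW_id_i-\Gamma\sum_{h'}\hat\mu(h')\psi(D(h')).$$

By Lemma 1 the right side is at most $\ln\ell/\ell$. Hence every $h\in\mathcal H$ satisfies

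$$\mathbb E\sum_iW_i\mathbf 1[h(a)\ne h(a_i)]\le\Gamma\psi(D(h))+\frac{\ln\ell}{\ell}.\tag{2}$$

Allowing for label noise gives the generalisation bound.

**Theorem 5.** *With any price $\psi$, the expected error of AK + SVM on a task of insufficiency at most $\alpha\le1$ is at most*

$$4\alpha+4\Gamma\psi(\alpha)+\frac{4\ln\ell}{\ell}.$$

*Proof.* When the prediction is wrong, the true label holds at most half of the weight $W$. So the error is at most $2G$, where $G=\mathbb E\sum_iW_i\mathbf 1[y_i\ne y]$.

Let $h^*$ attain the insufficiency. Define a random labelling $g$ of $V$, independent of the data, as follows. On $X_B$ it equals $h^*$. For each $u\in X_A$, draw $g(u)$ independently from the law of $y$ given $a=u$. Then

$$\mathbb E\,D(g)\le\Pr(y\ne h^*(a))+D(h^*)\le2\alpha.$$

Give each label an independent fair sign, and let $h(u)$ be the sign given to $g(u)$. Then $h\in\mathcal H$ and $\mathbb E\,D(h)\le\alpha$.

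Condition on $a,a_1,\dots,a_\ell$, which fixes $W$. If $a_i\ne a$, the probability that $y_i\ne y$ is twice the probability that $h(a_i)\ne h(a)$. If $a_i=a$, it is at most $2\Pr(y\ne h^*(a)\mid a)$. Averaging (2) over $h$ and applying Jensen's inequality gives $G\le2\alpha+2\Gamma\psi(\alpha)+2\ln\ell/\ell$. ∎

### 4.2 Nearest neighbour distance under $d_\mu$

We prove Lemma 1 by rounding $\mu$ to a random clustering. Points close to a ghost sample are grouped by the random ball method of [3, 5]. Points somewhat further away are grouped by bit sampling [8]. The number of centres is only $\ell$, which keeps the size of $V$ out of the bound.

**A truncated distance.** Represent $\mu$ as the law of $h_\tau$ for $\tau$ uniform on $[0,1]$, arranged so that $D(h_\tau)$ is nonincreasing in $\tau$. For $s\ge0$ let $d_s(u,v)$ be the length of

$$\{\tau\in[s,1]:h_\tau(u)\ne h_\tau(v)\}.$$

Each $d_s$ satisfies the triangle inequality. It is continuous and nonincreasing in $s$, and $d_s\ge d_\mu-s$. Let $\rho(u,v)\in[0,1]$ be the unique $s$ with $d_s(u,v)=s$. Then

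$$\rho\ge d_\mu/2,\qquad\text{and}\qquad \rho(u,v)\le R\iff d_R(u,v)\le R.\tag{3}$$

For all $u,v,z$ and $s$ we also have

$$\max(\rho(u,z),s)\le\max(\rho(v,z),s)+d_s(u,v).\tag{4}$$

To see this, call the right side $R$. Then $d_R(u,z)\le d_R(v,z)+d_R(u,v)\le\rho(v,z)+d_s(u,v)\le R$, and (3) applies.

**The clustering.** Draw centres $z_1,\dots,z_\ell$ independently from the law of $a$, and put $r(u)=\min_j\rho(u,z_j)$. Independently draw $R$ uniformly from $(0,1)$, and then a Poisson process $\Pi$ on $[R,1]$ of rate $\ln(2\ell)/R$. Points of $V$ are of three types, and different types never share a cell.

- *Near* points have $r(u)\le R$. They are grouped by the first $j$ with $\rho(u,z_j)\le R$.
- *Middle* points have $R<r(u)\le2R$. They are grouped by the string $(h_\tau(u))_{\tau\in\Pi}$.
- *Far* points have $r(u)>2R$. They form a single cell.

Call this clustering $c$.

**Its missing mass is large.** Fix $a$, the $a_i$ and the centres. Put $m=\min_i\rho(a,a_i)$ and $r=r(a)$, and suppose that $r\le m$.

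If $r\le R<m/2$, then $a$ is near. Any $a_i$ in its cell would satisfy $d_{2R}(a,a_i)\le d_R(a,a_i)\le2R$, and hence $\rho(a,a_i)\le2R<m$. So the cell contains no $a_i$.

If $r/2\le R<r$, then $a$ is a middle point, and $d_R(a,a_i)>R$ for every $i$ by (3). Each $a_i$ therefore has the same string as $a$ with probability at most $1/(2\ell)$. With probability at least $1/2$ none does.

Thus the cell of $a$ misses the sample with probability at least $(m/2-r)_++r/4\ge m/8$. Given $a$, the variables $m$ and $r$ are independent and identically distributed, so

$$\mathbb E\big[m\mathbf 1[r\le m]\big]\ge\tfrac12\mathbb E\max(m,r)\ge\tfrac12\mathbb E\,m.$$

Together with (3) this gives

$$\mathbb E\,U(c)\ge\frac1{32}\,\mathbb E\min_id_\mu(a,a_i).\tag{5}$$

**Its disagreement is small.** Fix $u,v$ and $s$, and put $\delta=d_s(u,v)$. We bound the probability that $R>s$ and $c(u)\ne c(v)$ in three cases.

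1. *At least one of $u,v$ is near.* Let $m_j\le m_j'$ be the two numbers $\rho(u,z_j)$ and $\rho(v,z_j)$, and take the first $j$ with $m_j\le R$. Then $m_j$ is strictly smaller than $m_1,\dots,m_{j-1}$. For a given $j$ this event depends only on the centres and has probability at most $1/j$. Separation also requires $R<m_j'$, so $R$ lies between $\max(m_j,s)$ and $\max(m_j',s)$. By (4) this interval has length at most $\delta$. Summing over $j$ gives at most $(1+\ln\ell)\delta$.

2. *One is a middle point and the other is far.* Then $2R$ lies between $\max(r(u),s)$ and $\max(r(v),s)$. By (4) this has probability at most $\delta/2$.

3. *Both are middle points.* Then $r(u)/2\le R<r(u)$, and $\Pi$ must meet a set of length $d_R(u,v)\le\delta$. Given the centres, this has probability at most
$$\int_{r(u)/2}^{r(u)}\frac{\delta\ln(2\ell)}{R}\,dR\le\delta\ln2\,\ln(2\ell).$$

The three bounds sum to at most $L\delta$, where $L=2\ln(e\ell)$.

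Now fix $\theta>0$ and take $s=\mu\{h:D(h)>\theta\}$. By the ordering of the $h_\tau$, we have $\mathbb E\,d_s(a,b)=\sum_{h:D(h)\le\theta}\mu(h)D(h)$. Splitting according to whether $R\le s$,

$$\mathbb E\min(D(c),\theta)\le\theta s+L\,\mathbb E\,d_s(a,b)\le L\sum_h\mu(h)\min(D(h),\theta).$$

On the finitely many values that $D$ can take, $\psi$ equals a nonnegative constant plus a nonnegative combination of the functions $\min(\cdot,\theta)$. Therefore

$$\mathbb E\,U(c)\le\mathbb E\,\psi(D(c))\le L\sum_h\mu(h)\psi(D(h)).$$

Since $\Gamma=32L$, this and (5) prove Lemma 1. ∎

### 4.3 Minimax error of arbitrary learners

We next show that the least price is a cost that every learner must pay. The proof applies the usual no free lunch argument to a well chosen set of cells.

**Theorem 6.** *For every $\alpha\in[0,1]$ we have $\alpha\le2M_\ell(\alpha)$ and $\psi_\ell(\alpha)\le6M_\ell(\alpha)+2/\ell$.*

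*Proof.* Write $M=M_\ell(\alpha)$. For the first claim, take $y$ independent of the views with $\Pr(y=-1)=\alpha/2$.

For the second, fix a clustering $c$. For each cell $T$ put $p_T=\Pr(a\in T)$ and $u_T=p_T(1-p_T)^\ell\le1/(e\ell)$. Let $\partial_T$ be the probability that exactly one of $a,b$ lies in $T$. Then $\sum_Tu_T=U(c)$ and $\sum_T\partial_T=2D(c)$.

Suppose that a family $\mathcal T$ of cells has $\sum_{\mathcal T}\partial_T\le\alpha$. Let $h$ take independent fair signs on these cells and the value $+1$ elsewhere, and put $y=h(a)$. Each resulting task has insufficiency at most $\alpha$. If $a$ falls in a cell of $\mathcal T$ containing no $a_i$, its label is independent of everything the learner sees. Hence

$$\sum_{T\in\mathcal T}u_T\le2M.\tag{6}$$

If $2D(c)\le\alpha$, this gives $U(c)\le2M$, which settles the case $\alpha=0$. Now let $0<\alpha<2D(c)$. Sort the cells by decreasing $u_T/\partial_T$, placing those with $\partial_T=0$ first, and take the shortest initial segment with $\sum\partial_T>\alpha$. It has $\sum u_T\ge\alpha U(c)/(2D(c))$, and (6) applies once its last cell is removed. So for $\alpha>0$ every clustering satisfies

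$$U(c)\le\Big(1+\frac{2D(c)}\alpha\Big)\Big(2M+\frac1{e\ell}\Big).$$

Averaging over a random clustering with $\mathbb E\,D(c)\le\alpha$ finishes the proof. ∎

Substituting Theorem 6 into Theorem 5 bounds the error by

$$8M+256\ln(e\ell)\Big(6M+\frac2\ell\Big)+\frac{4\ln\ell}{\ell}\le1600\ln(e\ell)\Big(M+\frac1\ell\Big).$$

This proves Theorem 1. The two theorems also characterise the minimax error: for every $P$, the quantities $M_\ell(\alpha)+1/\ell$ and $\alpha+\psi_\ell(\alpha)+1/\ell$ agree up to a factor $O(\ln(e\ell))$.

### 4.4 Examples with explicit prices

In each example both views take values in copies of one set $X$. We write $c_A$ and $c_B$ for the two restrictions of a clustering.

**Expanding views.** As in [7], let the views be independent and identically distributed given a hidden object. The conductance of $T\subseteq X$ is $\Pr(b\notin T\mid a\in T)$. For $k\ge2$ let $\gamma_k$ be the minimum, over partitions of $X$ into $k$ nonempty parts, of the largest conductance of a part. The bound of [7] for the best linear classifier on $2k$ spectral features is $\tilde O(\alpha/\gamma_k^2)$.

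**Corollary 1.** *If $\gamma_k>0$, then $\psi(D)=2D/\gamma_k+k/\ell$ is a price. With this price or with $\psi_\ell$, AK + SVM has expected error $O\big(\ln(e\ell)(\alpha/\gamma_k+k/\ell)\big)$ on tasks of insufficiency at most $\alpha$.*

*Proof.* Comparing $c_A(a)$ and $c_A(b)$ with the value of $c_B$ on a third view of the same object shows that $\Pr(c_A(a)\ne c_A(b))\le2D(c)$. So the cells of $c_A$ with conductance at least $\gamma_k$ have total mass at most $2D(c)/\gamma_k$.

Suppose there were $2k-2$ other cells. Take the $k-1$ lightest of them, together with the complement of their union. The complement has at least their total mass and at most their total boundary. All $k$ parts would then have conductance below $\gamma_k$, which is impossible. Hence there are fewer than $2k$ other cells, and each adds at most $1/(e\ell)$ to $U(c)$. Now apply Theorem 5. ∎

**The torus (proof of Theorem 2).** Let $q\ge\max(4,\ell)$ be a power of two, and put $\alpha=3/q^2<1/4$. Let $a=(z,s)$ be uniform on $\mathbb Z_q^k\times\{\pm1\}$. Let $\xi$ have independent coordinates, each the difference of two fair bits. Put

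$$b=\begin{cases}(z,s)&\text{with probability }1/2-\alpha,\\(z,-s)&\text{with probability }\alpha,\\(z+\xi,s)&\text{with probability }1/2.\end{cases}$$

The task $y=s$ has insufficiency at most $\alpha$.

The transition operator from $a$ to $b$ is symmetric. Its eigenfunctions are $e^{2\pi\mathrm i\langle\omega,z\rangle/q}s^\nu$ for $\omega\in\mathbb Z_q^k$ and $\nu\in\{0,1\}$, with eigenvalues

$$\frac12-2\alpha\nu+\frac12\prod_{j=1}^k\cos^2(\pi\omega_j/q)>0.$$

These are therefore the canonical correlations. Those with $\nu=1$ are at most $1-6/q^2$. The $2k$ with $\nu=0$ and $\omega$ a signed unit vector exceed $1-5/q^2$. So the first $k$ canonical variates depend only on the torus components of the views. These components are jointly independent of $y$, which forces error $1/2$.

For any clustering, the first and third cases in the definition of $b$ give

$$\Pr\big(c_A(z,s)\ne c_A(z+\xi,s)\big)\le4D(c).$$

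We chain this inequality as in [12]. For independent copies $\xi_j$ of $\xi$, the sum $\sum_{0\le j<\log_2q}2^j\xi_j$ is uniform on $\mathbb Z_q^k$. It is a path of $q-1$ steps, and each step starts from a uniform point independent of that step. Hence $\Pr(c_A(z,s)\ne c_A(z',s))\le4qD(c)$ for an independent uniform $z'$.

Comparing $a$ with the first $a_i$ of the same sign gives $U(c)\le4qD(c)+2^{-\ell}$. Thus $\psi_\ell(\alpha)\le12/q+2^{-\ell}$, and Theorem 5 completes the proof. ∎

The example isolates the role of the norm. The irrelevant feature $\cos(2\pi z_1/q)$ has disagreement of order $q^{-2}$ when squared, but of order $q^{-1}$ in the 1-norm. The label has disagreement of order $q^{-2}$ in both.

**The cube (proof of Theorem 3).** Put $n=100k$ and $\alpha=1/(2n)$. Let $a$ be uniform on $\{\pm1\}^n$, and obtain $b$ by redrawing one random coordinate. Each of the $n$ tasks in which $y$ is a coordinate of $a$ has insufficiency at most $\alpha$.

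The lower bound is a dimension argument in the tradition of [1, 20]. Fix the training inputs and the random choices of the method, and hence $\Phi$. The $n$ tasks produce vectors $w_1,\dots,w_n$. Their predictions at a test point form a guess at $a$, which takes at most $(en/k)^k$ values. Let $p$ be their average error, and let $\eta$ be the binary entropy in nats. The guess and the positions of its errors determine $a$, so

$$n\ln2\le k\ln(100e)+n\,\eta(p).$$

Thus $\eta(p)>0.63>\eta(1/4)$, and $p>1/4$. Averaging over what was fixed shows that one of the tasks has expected error at least $1/4$.

Let $a'$ be $a$ with a random coordinate flipped. Every clustering satisfies

$$\Pr(c_A(a)\ne c_A(a'))\le\Pr(c_A(a)\ne c_B(a'))+\Pr(c_B(a')\ne c_A(a'))=2D(c).\tag{7}$$

By edge isoperimetry, the cells of $c_A$ of mass at most $\ell^{-1/2}$ have total mass at most $4nD(c)/\log_2\ell$. The other cells contribute at most $e^{-\sqrt\ell}$ to $U(c)$. Hence $\psi_\ell(\alpha)\le2/\log_2\ell+e^{-\sqrt\ell}$.

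Finally, take any binary task of insufficiency at most $\alpha$, attained by $h^*$, and put $f=(1+h^*_A)/2$. Since $D(h^*)\le\alpha$, inequality (7) gives

$$\sum_S|S|\hat f(S)^2=\frac n4\Pr(f(a)\ne f(a'))\le1.$$

Let $t=\lceil\ln\ell\rceil$, and keep only the coefficients with $|S|\le t$ and $\hat f(S)^2\ge\ell^{-1/4}$. There are at most $\ell^{1/4}$ of them. By Markov's inequality and Theorem 4, the discarded coefficients have total square at most

$$\frac1t+\frac{4K\ln(e(t+1))}{\ln\ell}=O\Big(\frac{\ln\ln\ell}{\ln\ell}\Big).$$

Round the remaining coefficients to multiples of $1/\ell$, which adds at most $1/\ell$ to the mean squared error. Thresholding at $1/2$ gives a classifier that differs from $f$ with probability at most four times the mean squared error. Its error on the task is therefore $O(\ln\ln\ell/\ln\ell)$.

This classifier belongs to a fixed set of size $N\le\big((n+1)^t(2\ell+1)\big)^{\lceil\ell^{1/4}\rceil}$. As $k\le2^{\sqrt\ell}$, we have $\ln N=O(\ell^{3/4}\ln\ell)$. Minimising training error over the set gives $M_\ell(\alpha)=O(\ln\ln\ell/\ln\ell)$. ∎

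## 5 Conclusions

Suppose all we know about a task is that each view nearly determines the label. Then fixing the kernel before seeing labels costs at most a logarithmic factor in worst case error, plus $O(\ln\ell/\ell)$, whatever the distribution of the views. The first stage that achieves this uses the 1-norm of SVM-2K, and the leading directions of KCCA cannot replace it. Further knowledge of the task, such as a small norm in a given feature space, lies outside this comparison.

Theorem 3 shows that the logarithm in Theorem 5 has the optimal order among all label-free kernels. For Theorem 1 it leaves a gap of $\ln\ln\ell$, which the Fourier entropy–influence conjecture (see [11]) would close if used in place of Theorem 4. The results are statistical: problem (1) uses the exact distribution and has exponentially many variables. We have not shown that it can be solved efficiently or from few unlabelled pairs.
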